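\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Minimax Rates of Kernel Two-Sample Testing for Rough Alternatives by Leverage Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax separation rate of two-sample testing with a bounded kernel, when the eigenvalues decay like $i^{-\beta}$ and the function $(p-q)/(p+q)$ satisfies a source condition of order $\theta$. For smooth alternatives the rate is known to be $n^{-4\theta\beta/(4\theta\beta+1)}$. For rough alternatives it was open. We show that, in the worst case over kernels, the classical rate holds exactly when $\theta\ge\frac12-\frac1{4\beta}$, and that two further polynomial regimes lie below this threshold. The bounds match up to constants, and the threshold is already sharp for the Gaussian, Laplace and Mat\'ern kernels. The optimal test shrinks points of high leverage and, in the new regimes, stops training long before the alternative could be fitted. The lower bound hides the signal in the phases of a random forest graph. We also obtain the rate for every embedding index, for every number of unlabeled observations, and for exponential eigenvalue decay.
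\end{abstract}

\section{Introduction}

Given $n$ observations from each of two distributions $P$ and $Q$, a two-sample test decides whether $P=Q$. The task arises whenever a treatment is compared with a control, a simulator with an experiment, or new data with a training set. Kernel tests such as the maximum mean discrepancy (MMD) \cite{gretton} are popular because they apply on any domain. Their power depends on where the function $u=(p-q)/(p+q)$ lies in the spectrum of the kernel's integral operator on $L^2(R)$, where $R=(P+Q)/2$.

Hagrass, Sriperumbudur and Li \cite{hsl} posed the corresponding minimax problem. If the eigenvalues decay like $i^{-\beta}$ and $u$ has smoothness $\theta$, how large must $\|u\|^2_{L^2(R)}$ be for some test to detect it? They proved that the answer is $n^{-4\theta\beta/(4\theta\beta+1)}$ when $\theta\ge\frac12$, and their test attains this rate for $\theta>\frac12-\frac1{4\beta}$. For smaller $\theta$ their guarantee drops to $(\log n/n)^{2\theta}$, because the operator depends on the unknown $R$ and cannot be estimated at the scale where $u$ lives. We show that neither expression is the minimax rate in this range, and we find the rate.

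\subsection{Main Contributions}

\begin{enumerate}
\item We construct a test of level $\alpha$ that improves polynomially on the guarantee of \cite{hsl} for every $\theta<\frac12-\frac1{4\beta}$. Its analysis does not need the empirical covariance to be close to the true one.
\item We prove that no test does better, by a lower bound that matches up to constants in all regimes.
\item We determine how many unlabeled observations are needed to restore the classical rate.
\end{enumerate}

\begin{theorem}[Informal Minimax Rate]
In the worst case over bounded kernels, the smallest detectable $\|u\|^2$ is of order $n^{-a}$, where
\[
a=\begin{cases}
\dfrac{4\theta\beta}{4\theta\beta+1}, & \theta\ge\frac12-\frac1{4\beta},\\[2ex]
\dfrac{\theta(4\beta-1)}{\beta(2\theta+1)}, & \frac{\beta-1}{2\beta+1}\le\theta\le\frac12-\frac1{4\beta},\\[2ex]
\dfrac{\theta(2\beta+1)}{\theta(2\beta+1)+1}, & 0<\theta\le\frac{\beta-1}{2\beta+1}.
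\end{cases}
\]
\end{theorem}

\begin{theorem}[Informal Exponential Decay]
With exponentially decaying eigenvalues, the worst-case rate is $\sqrt{\log n}/n$ for $\theta\ge\frac12$ and $(\log n)/n$ for $0<\theta<\frac12$.
\end{theorem}

The formal statements are Theorems \ref{thm:main} and \ref{thm:exp}. For example, when $\beta=2$ and $\theta=1/5$ the minimax exponent is $1/2$. The previous guarantee was $2/5$, and the classical formula would give $8/13$.

\subsection{Structure of the paper}

Section \ref{sec:prev} discusses earlier work and Section \ref{sec:not} sets up the problem. Section \ref{sec:test} defines the test and bounds its power. Section \ref{sec:hard} describes the hard instances, and Section \ref{sec:rates} combines the two sides. The proofs are in the appendices.

\section{Previous Works and Our Work}\label{sec:prev}

\subsection{Previous Works}

\paragraph{Optimality of kernel tests.} Normalizing the MMD by a regularized covariance goes back to \cite{harchaoui}. Its minimax theory was developed in \cite{bly} for goodness of fit and in \cite{hsl} for two samples. With uniformly bounded eigenfunctions, \cite{hsl} obtain the classical rate down to $\theta=\frac1{4\beta}$ and the upper bound $(\log n/n)^{2\theta\beta}$ below it. Recent work studies spectral truncation \cite{lacroix}, moderated statistics \cite{moderated}, and the relation between regularization and convolution \cite{hs26}. We are not aware of matching bounds below either threshold. Sobolev classes of densities form a different model, treated in \cite{liyuan,schrab,choi}.

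\paragraph{Training time.} Khurana, Cheng and Cloninger \cite[Section 4.3]{kcc} compute the two-sample statistic of population kernel gradient flow. They bound it below by $1-e^{-t\lambda}$ times the energy of $u$ on eigenvalues at least $\lambda$. Lemma \ref{lem:signal} is a finite-sample form of this bound that tolerates reweighting.

\paragraph{Unknown design.} An unknown covariance makes it harder to estimate signal strength in high-dimensional regression \cite{vg,kv}. Optimal tests in the functional linear model were obtained in \cite{hmv} under a lower bound on regularity. In closeness testing of discrete distributions, heavy atoms can conceal light ones \cite{cdvv,dk}, and we use that device in Theorem \ref{thm:std}.

\subsection{Difference of Our Work from Previous Kernel Testing Literature}

The analysis in \cite{hsl} takes the regularization small enough to resolve $u$ and large enough for the empirical covariance to concentrate. We drop both requirements. The first is replaced by a bound on the fraction of the signal that survives. The second is replaced by leverage shrinkage and exchangeability, in the spirit of the Forster--Warmuth regression estimator \cite{fw}. A multiscale version of Gross's golfing scheme \cite{gross} avoids logarithmic losses. Our main lower bound uses the phase symmetry familiar from angular synchronization \cite{singer} to hide a direction of small variance in bounded features.

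\section{Notation and Background}\label{sec:not}

Let $K(x,x')=\ip{\varphi(x)}{\varphi(x')}$, where $\varphi$ is a measurable map into the unit ball of a separable Hilbert space. We call such a kernel \emph{bounded}. We observe independent samples $X_1,\dots,X_n\sim P$ and $X_1',\dots,X_n'\sim Q$, with $n\ge4$. We also observe $N-2n\ge0$ unlabeled points from $R=(P+Q)/2$. The usual problem is $N=2n$.

Put $u=dP/dR-1$, so that $P=(1+u)R$, $Q=(1-u)R$ and $|u|\le1$. Norms of functions are taken in $L^2(R)$. The quantity $\|u\|^2$ is equivalent to the squared Hellinger distance.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero eigenvalues of the covariance of $\varphi$ under $R$, with orthonormal eigenvectors $a_i$. The functions
\[
\phi_i(x)=\lambda_i^{-1/2}\ip{a_i}{\varphi(x)-\E_R\varphi}
\]
are orthonormal eigenfunctions of the centered integral operator $\mathcal T$ of $K$. Define
\[
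\df(\tau)=1+\sum_i\frac{\lambda_i}{\lambda_i+\tau}.
\]
Fix $A\ge4$, $\beta>1$, $\theta>0$ and $\gamma\in[1/\beta,1]$.

\begin{assumption}[Decay Condition]\label{A1}
$\lambda_i\le Ai^{-\beta}$ for all $i$.
\end{assumption}

\begin{assumption}[Source Condition]\label{A2}
$u=\sum_iu_i\phi_i$ with $\sum_iu_i^2\lambda_i^{-2\theta}\le A$.
\end{assumption}

\begin{assumption}[Embedding Condition]\label{A3}
For $R$-almost every $x$ and all $\sigma\in(0,1]$,
$\sum_i\frac{\lambda_i}{\lambda_i+\sigma}\phi_i(x)^2\le A\sigma^{-\gamma}$.
\end{assumption}

Assumption \ref{A3} is a form of the embedding condition of \cite{fs}. It always holds for $\gamma=1$, since the sum is at most $\|\varphi(x)-\E_R\varphi\|^2/\sigma\le4/\sigma$. Comparison with an integral shows that Assumption \ref{A1} gives $\df(\tau)\le C\tau^{-1/\beta}$ for $\tau\le1$. Uniformly bounded eigenfunctions therefore give $\gamma=1/\beta$, after enlarging $A$.

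A test has \emph{level} $\alpha$ if it rejects with probability at most $\alpha$ whenever $P=Q$. Fix $\alpha,\delta>0$ with $\alpha+\delta<1$. The \emph{minimax separation} $\Delta(K)$ is the infimum of those $\Delta$ for which some level $\alpha$ test has power at least $1-\delta$ against every pair satisfying Assumptions \ref{A1}--\ref{A3} and $\|u\|^2\ge\Delta$. Unless stated otherwise, constants depend only on $A,\beta,\theta,\gamma,\alpha,\delta$.

\subsection{Motivating Example}

The following heuristic explains the rates and is not used in the proofs. Suppose $\|u\|^2=\Delta$ and $u$ is an eigenfunction. The source condition allows its eigenvalue to be as small as $\lambda\approx\Delta^{1/(2\theta)}$. Training for time $1/\tau\le1/\lambda$ produces a statistic with mean about $\Delta\lambda/\tau$ and noise about $\sqrt{\df(\tau)}/n$. Their ratio is
\[
S(\Delta,\tau)=n\,\Delta^{1+\frac1{2\theta}}\,\tau^{-1+\frac1{2\beta}}.
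\]
This improves as $\tau$ decreases to $\lambda$, but the data limit how small $\tau$ can be. If $\tau\gtrsim N^{-1/\gamma}$, every point has small leverage. If $\tau\gtrsim(N\Delta)^{-\beta}$, some points may have large leverage, but their mass $\df(\tau)/N$ is too small to carry the signal, because $|u|\le1$. Either condition suffices, so the best available choice is
\[
\tau(\Delta)=\max\Big\{\Delta^{\frac1{2\theta}},\ \min\{N^{-1/\gamma},(N\Delta)^{-\beta}\}\Big\}.
\]

\subsection{The Three Rates}

Solving $S=1$ with each of the three candidates for $\tau$ gives
\[
\Delta_1=n^{-\frac{4\theta\beta}{4\theta\beta+1}},\qquad
\Delta_2=\Big(nN^{\frac{2\beta-1}{2\beta\gamma}}\Big)^{-\frac{2\theta}{2\theta+1}},\qquad
\Delta_3=\Big(nN^{\beta-\frac12}\Big)^{-\frac{2\theta}{\theta(2\beta+1)+1}}.
\]
Set
\[
\Delta_*=\max\{\Delta_1,\min\{\Delta_2,\Delta_3\}\},\qquad \tau_*=\tau(\Delta_*).
\]
The function $S$ decreases in $\tau$, and along each candidate it increases in $\Delta$. Hence $S(\Delta_*,\tau_*)=1$, that is,
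\begin{equation}\label{eq:balance}
n\,\Delta_*^{1+\frac1{2\theta}}=\tau_*^{1-\frac1{2\beta}}.
\end{equation}

\section{The Leverage-Weighted Test}\label{sec:test}

\subsection{Construction}

Let $m=\lfloor n/2\rfloor$. From each pair $(X_i,X_i')$ with $i>m$, keep one point chosen by a fair coin. Together with the unlabeled data, this gives a \emph{pilot sample} $Z_1,\dots,Z_s\sim R$ with $s\ge N/4$. Write
\[
\psi(x)=(1,\varphi(x)),\qquad \Sigma=\E_R[\psi\otimes\psi],\qquad \hS=\frac1s\sum_{k=1}^s\psi(Z_k)\otimes\psi(Z_k).
\]
For $\tau>0$, define the leverage, the weight and the filter by
\[
\ell(x)=\frac1s\ip{\psi(x)}{(\hS+\tau)^{-1}\psi(x)},\qquad
w(x)=\frac1{1+\ell(x)},\qquad G=\int_0^{1/\tau}e^{-t\hS}dt.
\]
Here $G$ is the solution operator of least-squares gradient flow, started at zero and stopped at time $1/\tau$. We use only that
\begin{equation}\label{eq:filter}
(\hS+\tau)^{-1}\preceq G\preceq2(\hS+\tau)^{-1},
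\end{equation}
which follows from $\frac1{1+x}\le\frac{1-e^{-x}}x\le\frac2{1+x}$. With $\Phi(x)=w(x)G^{1/2}\psi(x)$ and $\xi_i=\Phi(X_i)-\Phi(X_i')$, the statistic is
\[
U=\frac1{m(m-1)}\sum_{i\ne j\le m}\ip{\xi_i}{\xi_j}.
\]
It depends on the data only through kernel evaluations.

We calibrate by sign flips, as in \cite{schrab}. Let $U^\varepsilon$ be the statistic with $\xi_i$ replaced by $\varepsilon_i\xi_i$, for independent uniform signs $\varepsilon_i$. The test $\Psi_{\tau,\alpha}$ rejects when $U$ strictly exceeds the $(1-\alpha)$-quantile of $U^\varepsilon$ given the data. If $P=Q$, the $\xi_i$ are independent and symmetric given the pilot sample, so the test has level $\alpha$.

\subsection{Power Analysis}

In the next three lemmas, $\E$ and probabilities refer to the pilot sample.

\begin{lemma}[Average Leverage and Noise Bound]\label{lem:avg}
For every $\tau>0$,
\[
\E\,\E_R[1-w]\le\frac{\df(\tau)}s,\qquad \E\,\big\|\E_R[\Phi\otimes\Phi]\big\|_{\rm HS}^2\le4\,\df(\tau).
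\]
\end{lemma}

Note that Lemma \ref{lem:avg} places no lower bound on $\tau$.

\begin{lemma}[Pointwise Leverage Bound]\label{lem:point}
Under Assumption \ref{A3}, for $\tau\in(0,1]$ and $R$-almost every $x$,
\[
\E[1-w(x)]\le\frac{64A}{1-2^{-\gamma}}\cdot\frac{\tau^{-\gamma}}s.
\]
\end{lemma}

\begin{lemma}[Surviving Signal]\label{lem:signal}
Let Assumption \ref{A2} hold with $u\ne0$. Put $\lambda_u=(\|u\|^2/(2A))^{1/(2\theta)}$ and $\mu=\E_P\Phi-\E_Q\Phi$. If $\eta\in(0,1)$ and $\E\,\E_R[u^2(1-w)]\le\eta\|u\|^2/8$, then with probability at least $1-2\eta$,
\[
\|\mu\|^2\ge\frac\eta6\|u\|^2\min\{1,\lambda_u/\tau\}.
\]
\end{lemma}

These combine into a guarantee that holds for any eigenvalue decay.

\begin{proposition}[Power of the Test]\label{prop:power}
There is a constant $C_0=C_0(A,\gamma,\delta)$ with the following property. Let Assumptions \ref{A2} and \ref{A3} hold with $u\ne0$, and let $\tau\in(0,1]$ satisfy
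\begin{align}
N&\ge C_0\min\big\{\tau^{-\gamma},\ \df(\tau)/\|u\|^2\big\},\label{eq:c1}\\
n\|u\|^2\min\{1,\lambda_u/\tau\}&\ge C_0\log(e^2/\alpha)\sqrt{\df(\tau)}.\label{eq:c2}
\end{align}
Then $\Psi_{\tau,\alpha}$ rejects with probability at least $1-\delta$.
\end{proposition}

The proofs for this section are in Appendix \ref{app:test}.

\section{Hard Instances}\label{sec:hard}

Let $K_{\rm lin}$ be the linear kernel on the unit ball of $\ell_2$. A random pair $(P,Q)$ is \emph{$\epsilon$-hidden} if the law of all $N$ observations is within total variation distance $\epsilon$ of their law under $(R,R)$. Both laws are averaged over the random pair. A level $\alpha$ test then has average power at most $\alpha+\epsilon$.

The first instance is the classical one of Paninski \cite{paninski}, in which $R$ is known.

\begin{lemma}[Known Design]\label{lem:pan}
Let $k$ be a power of two, $\tau\in(0,1/k]$ and $\Delta\in(0,1]$. For $K_{\rm lin}$ there is a $(2n\Delta/\sqrt k)$-hidden pair with exactly $k$ nonzero eigenvalues, all equal to $\tau$. Its eigenfunctions satisfy $|\phi_i|=1$, and $u$ lies in their span with $\|u\|^2=\Delta$.
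\end{lemma}

The second instance produces the new regimes. Each nonzero observation is supported on two coordinates, so it can be viewed as an edge of a graph. The two entries nearly cancel in one unknown direction. Unknown phases conceal this cancellation until the observed edges form a cycle.

\begin{proposition}[Hidden Direction]\label{prop:forest}
Let $d\ge2$ be an integer, and let positive numbers $p,\tau,\rho,\Delta$ satisfy
\[
p\le1,\qquad \frac{pN}d\le\frac1{16e},\qquad \tau\le\frac pd,\qquad \rho\le\frac12,\qquad \Delta\le\frac p2.
\]
For $K_{\rm lin}$ there is a random pair with the following properties.
\begin{enumerate}
\item It has $2d$ nonzero eigenvalues, all at most $\tau$, and $\phi_i^2\le4/p$ holds $R$-almost everywhere.
\item The function $u$ is an eigenfunction with eigenvalue $\rho\tau$, and $\|u\|^2=\Delta$.
\item It is $\epsilon$-hidden with $\epsilon=8(pN/d)^2+Cn\Delta\rho/\sqrt d$, where $C$ is an absolute constant.
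\end{enumerate}
\end{proposition}

The extra factor $\rho$, compared with Lemma \ref{lem:pan}, is the cost of not knowing $R$. The proofs are in Appendix \ref{app:hard}.

\section{Minimax Rate Analysis}\label{sec:rates}

\subsection{Polynomial Decay}

\begin{theorem}[Minimax Separation]\label{thm:main}
There are constants $c,C>0$ such that, for all $n\ge4$ and $N\ge2n$,
\[
c\,\Delta_*\le\Delta(K_{\rm lin})\le\sup_{K\text{ bounded}}\Delta(K)\le C\,\Delta_*.
\]
The upper bound is attained by $\Psi_{\tau,\alpha}$ with $\tau$ a constant multiple of $\tau_*$. When $\gamma=1/\beta$, the lower bound uses only pairs whose eigenfunctions are bounded $R$-almost everywhere by a constant.
\end{theorem}

Comparing exponents gives the next two corollaries.

\begin{corollary}[No Unlabeled Data]
If $N=2n$, the worst-case minimax separation is of order $\Delta_1$ for $\theta\ge\frac\gamma2-\frac1{4\beta}$, of order $\Delta_3$ for $\theta\le\frac{\beta\gamma-1}{2\beta+1}$, and of order $\Delta_2$ in between.
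\end{corollary}

Taking $\gamma=1$ gives the rates in the introduction. Taking $\gamma=1/\beta$ shows that, with bounded eigenfunctions and $\theta<\frac1{4\beta}$, the rate is $n^{-\theta(2\beta+1)/(2\theta+1)}$.

\begin{corollary}[Value of Unlabeled Data]
The worst-case minimax separation is of the classical order $\Delta_1$ if and only if
\[
N\gtrsim n^{\min\{2\beta\gamma,\ 4\theta\beta+2\}/(4\theta\beta+1)}.
\]
\end{corollary}

The parameters need not be known.

\begin{corollary}[Adaptation]\label{cor:adapt}
Let $J=\lceil\log^2n\rceil$, and reject if $\Psi_{2^{-j},\alpha/(J+1)}$ rejects for some $0\le j\le J$. This test has level $\alpha$. For large $n$, it has power at least $1-\delta$ against every pair satisfying Assumptions \ref{A1}--\ref{A3} with $\|u\|^2\ge C\Delta_*\log\log n$.
\end{corollary}

\begin{remark}
The lower bound persists if one also demands $\lambda_i\gtrsim i^{-\beta}$, as in \cite{hsl}. The instances in its proof lie in the ball of radius $2^{-1/2}$ and satisfy the assumptions with constant $1$. Append independent coordinates $\pm c_0i^{-\beta/2}$ with uniform signs. They carry no information, and they add eigenvalues $c_0^2i^{-\beta}$ with $\pm1$-valued eigenfunctions. For small $c_0$, the points stay in the unit ball and the assumptions hold with $A=4$.
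\end{remark}

\subsection{Standard Kernels}

Theorem \ref{thm:main} is a worst-case statement, and a particular kernel may allow a faster rate. However, the kernels in common use already exhibit the first transition and the second rate.

\begin{theorem}[Translation-Invariant Kernels]\label{thm:std}
Let $K(x,x')=K_0(x-x')$ be a continuous kernel on $\R^D$ with $K_0(0)=1$ and $K_0(x)\to0$ as $\|x\|\to\infty$. Let $\gamma=1$, $N=2n$ and $\frac12-\frac1{2\beta}\le\theta\le\frac12-\frac1{4\beta}$. Then, for large $n$,
\[
\Delta(K)\asymp n^{-\frac{\theta(4\beta-1)}{\beta(2\theta+1)}}.
\]
\end{theorem}

We do not determine the rate of these particular kernels for smaller $\theta$.

\subsection{Exponential Decay}

\begin{theorem}[Exponential Decay]\label{thm:exp}
Replace Assumption \ref{A1} by $\lambda_i\le Ae^{-\beta i}$ with $\beta>0$, and let $\gamma=1$ and $N=2n$. Then, for large $n$,
\[
\Delta(K_{\rm lin})\asymp\sup_{K\text{ bounded}}\Delta(K)\asymp
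\begin{cases}\sqrt{\log n}/n,&\theta\ge1/2,\\ (\log n)/n,&0<\theta<1/2.\end{cases}
\]
\end{theorem}

The proofs for this section are in Appendix \ref{app:rates}.

\appendix

\section{Proofs for Section \ref{sec:test}}\label{app:test}

Write $\psi_k=\psi(Z_k)$. We repeatedly use $\ip a{M^{-1}a}=\sup_v\ip va^2/\ip v{Mv}$ for positive invertible $M$.

\begin{proof}[Proof of Lemma \ref{lem:avg}]
Append $r\in\{1,2\}$ fresh points from $R$ to the pilot sample. Let
\[
M=\sum_{k\le s+r}\psi_k\otimes\psi_k,\qquad H_{jk}=\ip{\psi_j}{(M+s\tau)^{-1}\psi_k}.
\]
Then $0\preceq H\preceq I$ and $\tr H=\tr f(M)$, where $f(x)=x/(x+s\tau)$ is concave. For a unit vector $v$, two applications of Jensen's inequality give $\E\ip v{f(M)v}\le f((s+r)\ip v{\Sigma v})$. Summing over an eigenbasis of $\Sigma$ and using Lemma \ref{lem:center},
\[
\E\,\tr H\le\frac{s+r}s\,\tr\big[\Sigma(\Sigma+\tau)^{-1}\big]\le\frac{s+r}s\,\df(\tau).
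\]
Let $B$ be the $r\times r$ matrix with entries $\frac1s\ip{\psi_{s+j}}{(\hS+\tau)^{-1}\psi_{s+k}}$. By the Woodbury identity, the block of $H$ indexed by the fresh points is $I-(I+B)^{-1}$.

For $r=1$ this block equals $1-w(Z_{s+1})$. The diagonal entries of $H$ have equal means by exchangeability, which proves the first claim.

For $r=2$ its off-diagonal entry is $B_{12}/\det(I+B)$, and $0<\det(I+B)\le(1+B_{11})(1+B_{22})$. Hence
\[
w(Z_{s+1})\,w(Z_{s+2})\,|B_{12}|\le|H_{s+1,s+2}|.
\]
Since $\sum_{j,k}H_{jk}^2\le\tr H$, exchangeability gives $\E H_{s+1,s+2}^2\le\df(\tau)/s^2$. With $W=\E_R[w^2\psi\otimes\psi]$, we obtain
\[
\E\,\tr\big[((\hS+\tau)^{-1}W)^2\big]=s^2\,\E\big[w(Z_{s+1})^2w(Z_{s+2})^2B_{12}^2\big]\le\df(\tau).
\]
Finally, $\|\E_R[\Phi\otimes\Phi]\|_{\rm HS}^2=\tr[(GW)^2]$, which is at most $4\,\tr[((\hS+\tau)^{-1}W)^2]$ by \eqref{eq:filter}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:point}]
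Let $b=1-2^{-\gamma}$. We may assume $bs\ge64A\tau^{-\gamma}$, since otherwise the bound exceeds one. For any $z\in\R^s$, the variational formula and Cauchy--Schwarz give
\begin{equation}\label{eq:rep}
\ell(x)\le\|z\|^2+\frac1{s\tau}\Big\|\psi(x)-\sum_kz_k\psi_k\Big\|^2.
\end{equation}
We build $z$ in batches.

\textbf{Batches.} Put $\tau_j=2^j\tau$ and $\Sigma_j=\Sigma+\tau_j$ for $0\le j\le J$, where $\frac12<\tau_J\le1$. Take disjoint batches of pilot points of sizes $s_j=\lfloor bs2^{-j\gamma}\rfloor$. These sum to at most $s$, and
\[
s_j\ge bs2^{-j\gamma}/2\ge32A\tau_j^{-\gamma}.
\]
Let $\hS_j$ be the empirical second moment of batch $j$. Start from $r_0=\psi(x)$ and set
\[
z_k=\frac{\ip{\psi_k}{\Sigma_j^{-1}r_j}}{s_j}\quad(k\text{ in batch }j),\qquad r_{j+1}=(\Sigma-\hS_j)\Sigma_j^{-1}r_j.
\]
The remaining $z_k$ are zero. Then $r_j=\sum_{k\text{ in batch }j}z_k\psi_k+\tau_j\Sigma_j^{-1}r_j+r_{j+1}$, so
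\begin{equation}\label{eq:res}
\psi(x)-\sum_kz_k\psi_k=\sum_{j\le J}\tau_j\Sigma_j^{-1}r_j+r_{J+1}.
\end{equation}

\textbf{Contraction.} Let $q_j=\E\ip{r_j}{\Sigma_j^{-1}r_j}$. Lemma \ref{lem:center} and Assumption \ref{A3} give $\ip\psi{\Sigma_j^{-1}\psi}\le2A\tau_j^{-\gamma}$ almost everywhere. Batch $j$ is independent of $r_j$. Bounding a variance by a second moment,
\[
\E\ip{r_{j+1}}{\Sigma_j^{-1}r_{j+1}}\le\frac{2A\tau_j^{-\gamma}}{s_j}\,\E\ip{\Sigma_j^{-1}r_j}{\Sigma\Sigma_j^{-1}r_j}\le\frac{q_j}{16}.
\]
As $\Sigma_{j+1}\succeq\Sigma_j$, it follows that $q_j\le16^{-j}q_0$. As $\|\Sigma_J\|\le3$, it also follows that $\E\|r_{J+1}\|^2\le3q_J/16\le\tau_Jq_J$.

\textbf{Conclusion.} We have
\[
\E\|z\|^2\le\sum_j\frac{q_j}{s_j}\le\frac{2q_0}{bs}\sum_j8^{-j}\le\frac{3q_0}{bs}.
\]
By Minkowski's inequality, the root mean square norm of \eqref{eq:res} is at most
\[
\sum_j\sqrt{\tau_jq_j}+\sqrt{\tau_Jq_J}\le3\sqrt{\tau q_0}.
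\]
Thus \eqref{eq:rep} gives $\E\,\ell(x)\le12q_0/(bs)$. The claim follows from $q_0\le2A\tau^{-\gamma}$ and $1-w\le\ell$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:signal}]
Let $g=\sum_{\lambda_i\ge\lambda_u}u_i\phi_i$. The source condition gives $\|u-g\|^2\le A\lambda_u^{2\theta}=\|u\|^2/2$, so $\|g\|^2\ge\|u\|^2/2$. Put
\[
f=\sum_{\lambda_i\ge\lambda_u}u_i\lambda_i^{-1/2}a_i,\qquad v=(-\ip f{\E_R\varphi},f).
\]
Then $g=\ip v\psi$ and $\|v\|^2\le2\|g\|^2/\lambda_u$. By Markov's inequality, with probability at least $1-2\eta$ we have both
\[
\E_R[u^2(1-w)]\le\|g\|^2/4\qquad\text{and}\qquad\ip v{\hS v}\le\|g\|^2/\eta.
\]
On this event, since $0\le1-w\le1$,
\[
\E_R[uwg]\ge\|g\|^2-\|g\|\,\|u(1-w)\|\ge\|g\|^2/2.
\]
Now $\mu=2G^{1/2}\E_R[uw\psi]$, so \eqref{eq:filter} gives
\[
\|\mu\|^2\ge\frac{4(\E_R[uwg])^2}{\ip v{(\hS+\tau)v}}\ge\frac{\|g\|^2}{1/\eta+2\tau/\lambda_u}\ge\frac\eta6\|u\|^2\min\{1,\lambda_u/\tau\}.\qedhere
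\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:power}]
Take $\eta=\delta/5$. By $|u|\le1$ and Lemmas \ref{lem:avg} and \ref{lem:point},
\[
\E\,\E_R[u^2(1-w)]\le\frac1s\min\{\df(\tau),\ C\tau^{-\gamma}\|u\|^2\}.
\]
For large $C_0$, condition \eqref{eq:c1} makes this at most $\eta\|u\|^2/8$, so Lemma \ref{lem:signal} applies.

Given the pilot sample, the $\xi_i$ are independent with mean $\mu$. Their second moment operator is at most $4\E_R[\Phi\otimes\Phi]$. Let $h$ be its Hilbert--Schmidt norm. Lemma \ref{lem:avg} gives $h^2\le64\,\df(\tau)/\eta$ with probability at least $1-\eta$. Put $k=\log(e^2/\alpha)\ge2$. By \eqref{eq:c2}, with probability at least $1-3\eta$ over the pilot sample,
\[
\mu\ne0\qquad\text{and}\qquad\|\mu\|^2\ge Lkh/m,
\]
where $L$ can be made arbitrarily large by increasing $C_0$. Fix such a pilot sample.

The statistic $U$ has mean $\|\mu\|^2$. The variance formula for U-statistics gives
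\[
\mathrm{Var}(U)\le\frac{4h\|\mu\|^2}m+\frac{4h^2}{m^2}.
\]
For large $L$, Chebyshev's inequality yields $U>\|\mu\|^2/2$ with probability at least $1-\eta$.

Let $V$ be the second moment of $U^\varepsilon$ over the signs. Lemma \ref{lem:bonami} and Markov's inequality show that the critical value is at most $ek\sqrt V$. Since $\E V=2h^2/(m(m-1))\le4h^2/m^2$, the critical value is at most $2ekh/(m\sqrt\eta)\le\|\mu\|^2/2$ with probability at least $1-\eta$, again for large $L$. The failure probabilities sum to at most $5\eta=\delta$.
\end{proof}

\section{Proofs for Section \ref{sec:hard}}\label{app:hard}

\begin{proof}[Proof of Lemma \ref{lem:pan}]
Let $R$ be uniform on the $2k$ points $\pm\sqrt{\tau k}\,\mathbf e_j$. Its covariance is $\tau I_k$, and a Hadamard basis gives eigenfunctions with values $\pm1$. For $v$ uniform on $\{\pm1\}^k$, let $u_v(\pm\sqrt{\tau k}\,\mathbf e_j)=\pm\sqrt\Delta\,v_j$. This function is linear and has squared norm $\Delta$. With $v'$ an independent copy of $v$, the $\chi^2$-divergence of the mixture from the null satisfies
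\[
1+\chi^2=\E\big(1+\Delta\ip v{v'}/k\big)^{2n}\le\exp(2n^2\Delta^2/k).
\]
If $2n\Delta\le\sqrt k$, then $\chi^2\le4n^2\Delta^2/k$, which gives the claimed bound on total variation. Otherwise the bound is trivial.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:forest}]
\textbf{Construction.} Identify $\R^{2d}$ with $\mathbb C^d$, with coordinates indexed by $\mathbb Z_d$. Define $b>0$, $\omega\in(0,\pi/4]$ and $\varepsilon\in(0,1]$ by
\[
b^2=\frac{\tau d}{2p},\qquad\sin^2\omega=\rho,\qquad\varepsilon^2=\frac{2\Delta}p.
\]
The random parameter is a vector $v$ of $d$ independent uniform angles. A draw from $R=R_v$ is zero with probability $1-p$. Otherwise, choose uniformly and independently an ordered pair $j\ne j'$, a sign $\varsigma$ and an angle $z$, and output
\[
X=b\big(e^{\ii(v_j+z+\varsigma\omega)}\mathbf e_j-e^{\ii(v_{j'}+z-\varsigma\omega)}\mathbf e_{j'}\big).
\]
Its squared norm is $\tau d/p\le1$.

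\textbf{Spectrum.} Let $\zeta=e^{2\pi\ii/d}$ and $F_k(x)=b^{-1}\sum_je^{-\ii v_j}\zeta^{jk}x_j$. The numbers $bF_k/\sqrt d$, $k\in\mathbb Z_d$, are the coordinates of $x$ in a unitary basis. On a nonzero draw,
\[
F_k=e^{\ii z}\big(\zeta^{jk}e^{\ii\varsigma\omega}-\zeta^{j'k}e^{-\ii\varsigma\omega}\big).
\]
Averaging over $z$ gives $\E F_k=\E F_kF_{k'}=0$. The law of $(j,j')$ is invariant under cyclic shifts, so $\E F_k\overline{F_{k'}}=0$ for $k\ne k'$. Hence the real and imaginary parts of the $F_k$ are uncorrelated, with variances $\E|F_k|^2/2$. After normalization they are the eigenfunctions, with eigenvalues $\frac\tau{4p}\E|F_k|^2$. Direct computation gives
\[
\E|F_0|^2=4p\rho,\qquad\E|F_k|^2=2p\Big(1+\frac{\cos2\omega}{d-1}\Big)\in[2p,4p]\quad(k\ne0).
\]
Since $|F_0|^2\le4\rho$ and $|F_k|\le2$, part 1 follows.

Set $u=\varepsilon\,\mathrm{Im}F_0/(2\sin\omega)$, $P=(1+u)R$ and $Q=(1-u)R$. Then $u(0)=0$, and $u=\varepsilon\varsigma\cos z$ on a nonzero draw. So $|u|\le1$, $\E_Ru=0$ and $\|u\|^2=p\varepsilon^2/2=\Delta$. This proves part 2.

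\textbf{The graph.} Under the alternative, observation $l$ has density $1+y_lu$ with respect to $R$. Here $y_l=\pm1$ for the $2n$ labeled observations and $y_l=0$ for the others. Reveal the ordered pair $(j_l,j_l')$ of each nonzero observation, which can only increase total variation. These pairs are the edges of a multigraph on $\mathbb Z_d$. Its law is the same under both hypotheses and does not depend on $v$. The rest of the data consists of two angles per edge,
\[
o_l^+=v_{j_l}+z_l+\varsigma_l\omega,\qquad o_l^-=v_{j'_l}+z_l-\varsigma_l\omega\pmod{2\pi}.
\]
Given the graph, different connected components are independent under both mixtures.

Put $\kappa=2pN/d\le1/(8e)$. The expected number of cycles of length $r\ge2$ is at most
\[
\frac{d(d-1)^{r-1}N^r}{2r}\Big(\frac{2p}{d(d-1)}\Big)^r\le\kappa^r.
\]
So the graph is a forest except with probability $2\kappa^2=8(pN/d)^2$.

\textbf{One tree.} Fix a tree component with $r$ edges. Choose a root vertex and call its angle $\Theta$. For fixed signs, the map $(v,z)\mapsto(\Theta,o)$ is an affine bijection of the $(2r+1)$-dimensional torus. Indeed, it is inverted by moving outward from the root, using
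\[
v_{j_l'}-v_{j_l}=o_l^--o_l^++2\varsigma_l\omega,
\]
and then reading $z_l$ at the endpoint nearer the root. Such a map preserves Haar measure. Hence $\Theta$, $o$ and $\varsigma$ are independent and uniform under the null. The inversion also shows that
\[
z_l=-\Theta+c_l(o)+\omega\sum_{l'}k_{ll'}\varsigma_{l'},
\]
where $c_l$ depends only on $o$, and the $k_{ll'}$ are integers determined by the tree, with $|k_{ll'}|\le2$.

The likelihood ratio of the component is therefore
\[
L(o)=\E_{\Theta,\varsigma}\prod_l(1+\varepsilon y_l\varsigma_l\cos z_l)
=\sum_T\varepsilon^{|T|}\Big(\prod_{l\in T}y_l\Big)\E_{\Theta,\varsigma}\prod_{l\in T}\varsigma_l\cos z_l,
\]
where $T$ ranges over sets of labeled edges. Terms with $|T|=1$ vanish on averaging over $\Theta$.

For $|T|\ge2$, write the product of cosines as an average of exponentials $\exp(\ii\sum_{l\in T}\pm z_l)$. For each exponential, the expectation over the signs factorizes. An edge in $T$ contributes a factor of modulus $|\E\,\varsigma e^{\ii k\omega\varsigma}|=|\sin k\omega|$ for some $|k|\le2r$. Every factor has modulus at most one. Keeping two factors from $T$ bounds the term by $\varepsilon^2(2r\omega)^2$. Thus
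\[
|L-1|\le4r^22^r\varepsilon^2\omega^2.
\]
The Kullback--Leibler divergence of the component is at most its $\chi^2$-divergence, and so at most $16r^44^r\varepsilon^4\omega^4$. It is zero unless the component has at least two labeled edges.

\textbf{Summing over trees.} By Cayley's formula, $r$ given observations form a tree with probability at most
\[
d(d-1)^r(r+1)^{r-2}\Big(\frac{2p}{d(d-1)}\Big)^r.
\]
At most $2n^2N^{r-2}/(r-2)!$ sets of $r$ observations contain two labeled ones. Since $(r+1)^{r-2}/(r-2)!\le e^{r+1}$, the expected number of contributing components with $r$ edges is at most
\[
\frac{8e^3n^2p^2}d\,(e\kappa)^{r-2}\le\frac{8e^3n^2p^2}d\,8^{-(r-2)}.
\]
The series $\sum_rr^44^r8^{-r}$ converges. So the expected total divergence of the tree components is at most $Cn^2p^2\varepsilon^4\omega^4/d$. By Pinsker's and Jensen's inequalities, the total variation distance is at most $2\kappa^2+Cnp\varepsilon^2\omega^2/\sqrt d$. Part 3 follows from $p\varepsilon^2=2\Delta$ and $\omega^2\le2\rho$.
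\end{proof}

\section{Proofs for Section \ref{sec:rates}}\label{app:rates}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Upper bound.} Let $C_1=\max\{1,C_0^{1/\gamma}\}$ and $\tau\in[C_1\tau_*,2C_1\tau_*]$. Suppose $\|u\|^2\ge L\log(e^2/\alpha)\Delta_*$, where $L$ is a large constant independent of $\alpha$. We check the conditions of Proposition \ref{prop:power}.

Since $\|u\|\le1$, we have $\Delta_*\le1/L$. Also $N^{-1/\gamma}\le1/n\le\Delta_*$. Hence $\tau_*\le\max\{\Delta_*^{1/(2\theta)},\Delta_*\}$, and $\tau\le1$ for large $L$.

If $\tau_*\ge N^{-1/\gamma}$, then $N\ge C_0\tau^{-\gamma}$. Otherwise $\tau_*\ge(N\Delta_*)^{-\beta}$, and
\[
\df(\tau)\le C\tau_*^{-1/\beta}\le CN\Delta_*\le CN\|u\|^2/L.
\]
So \eqref{eq:c1} holds in both cases. For $L\ge2A$, both $\lambda_u$ and $\tau$ are at least $\Delta_*^{1/(2\theta)}$. By \eqref{eq:balance},
\[
n\|u\|^2\min\{1,\lambda_u/\tau\}\ge L\log(e^2/\alpha)\frac{n\Delta_*^{1+1/(2\theta)}}{2C_1\tau_*}=\frac{L\log(e^2/\alpha)}{2C_1}\,\tau_*^{-1/(2\beta)}.
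\]
This gives \eqref{eq:c2} for large $L$.

\textbf{Lower bound when $\Delta_*=\Delta_1$.} It suffices to find an $\epsilon$-hidden pair in the class with $\|u\|^2=c\Delta_*$ and $\epsilon<1-\alpha-\delta$. Let $k_0=(n\Delta_1)^2=\Delta_1^{-1/(2\theta\beta)}\ge1$. Apply Lemma \ref{lem:pan} with $k\in[k_0,2k_0)$, $\tau=(2k)^{-\beta}$ and $\Delta=c\Delta_1$.

Assumption \ref{A1} is immediate. The sum in Assumption \ref{A2} is $\Delta\tau^{-2\theta}\le c\,4^{2\theta\beta}$. The sum in Assumption \ref{A3} is at most $k(\tau/\sigma)^\gamma\le\sigma^{-\gamma}$, because $\beta\gamma\ge1$. The pair is $2c$-hidden, so a small $c$ works.

\textbf{Lower bound when $\Delta_*>\Delta_1$.} Now \eqref{eq:balance} forces $\tau_*>\Delta_*^{1/(2\theta)}$. Hence
\[
d_0:=\tau_*^{-1/\beta}=\max\{N^{1/(\beta\gamma)},N\Delta_*\}\in[1,N].
\]
Apply Proposition \ref{prop:forest} with
\[
d=\lceil d_0\rceil+1,\quad p=\frac{c_1d_0}N,\quad\tau=c_2\tau_*,\quad\rho=\frac{\Delta_*^{1/(2\theta)}}{2\tau_*},\quad\Delta=c\Delta_*.
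\]
Note that $d_0\le d\le3d_0$, $pN/d\le c_1$ and $p\ge c_1\Delta_*$. We choose the constants in order.

First take $c_1\le1/(16e)$ with $8c_1^2\le(1-\alpha-\delta)/2$.

Next take $c_2\le6^{-\beta}$ with $24c_2^\gamma\le c_1$. Then $\tau\le(2d)^{-\beta}$, which gives Assumption \ref{A1}. Since $N\tau_*^\gamma\le1$, we have $8d\tau^\gamma/p\le1$. This implies $\tau\le p/(8d)$. It also bounds the sum in Assumption \ref{A3} by $(8d/p)(\tau/\sigma)^\gamma\le\sigma^{-\gamma}$.

Finally take $c\le c_1/2$, so that $\Delta\le p/2$. The sum in Assumption \ref{A2} equals $\Delta(\rho\tau)^{-2\theta}=c(2/c_2)^{2\theta}$. By \eqref{eq:balance},
\[
\frac{n\Delta\rho}{\sqrt d}\le\frac c2\,n\Delta_*^{1+\frac1{2\theta}}\tau_*^{-1+\frac1{2\beta}}=\frac c2.
\]
For small $c$, the pair is in the class and is $\epsilon$-hidden with $\epsilon<1-\alpha-\delta$. If $\gamma=1/\beta$, then $d_0=N$ and $p=c_1$, so $\phi_i^2\le4/c_1$.
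\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adapt}]
The level follows from a union bound. Since $\tau_*\ge n^{-1/(2\theta)}$ and $\tau_*\to0$, the grid meets $[C_1\tau_*,2C_1\tau_*]$ for large $n$. Apply the upper bound above at level $\alpha/(J+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:std}]
The upper bound is Theorem \ref{thm:main}. For the lower bound, let $\Delta$ be the stated rate and $\lambda=\Delta^{1/(2\theta)}$. The definition of $\Delta$ and the two bounds on $\theta$ give
\[
n^2\Delta\lambda=n^{1/(2\beta)},\qquad\lambda\le1/n,\qquad\Delta/\lambda\le\lambda^{-1/\beta}.
\]
Put $d=\lceil n^{1/\beta}/10\rceil$ and $k=\lceil c\Delta/\lambda\rceil$ with $c\le1/32$. Both tend to infinity.

\textbf{Construction.} Take one atom of weight $1$, and $d+k$ sites of two atoms each. Place the atoms so far apart that their Gram matrix lies between $I/2$ and $2I$. Each site is independently \emph{heavy} with probability $h=d/(d+k)$, and \emph{light} otherwise. Heavy atoms have weight $1/(2n)$ and light atoms have weight $\lambda$. Let $R$ be the weights divided by their total $Z\ge1$. At each light site, let $u$ be $+1$ on a uniformly chosen atom and $-1$ on the other. Let $u=0$ elsewhere.

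\textbf{Membership.} With probability $1-o(1)$, there are at most $2d$ heavy sites and between $k/2$ and $2k$ light sites. Then $Z\le2$ and $c\Delta/2\le\|u\|^2\le8c\Delta$ for large $n$.

For mean-zero $g$, the form $\ip g{\mathcal Tg}$ is within a factor $2$ of $\sum_xg(x)^2R(x)^2$. By the min-max principle, $\lambda_i$ is at most twice the $i$th largest mass. For large $n$ we have $1+4d\le n^{1/\beta}/2$ and $4k\le\lambda^{-1/\beta}/2$. So for every $t\le1$, at most $t^{-1/\beta}$ atoms have mass at least $t$. This gives Assumption \ref{A1}.

The operator $\mathcal T$ is invertible on mean-zero functions, and the variational formula gives
\[
\ip u{\mathcal T^{-1}u}\le2\sum_xu(x)^2\le4\|u\|^2/\lambda.
\]
As $2\theta\le1$, Jensen's inequality yields $\ip u{\mathcal T^{-2\theta}u}\le\|u\|^2(4/\lambda)^{2\theta}\le32c$. This gives Assumption \ref{A2}.

\textbf{Indistinguishability.} Suppose we observe Poisson processes with intensities $2nZP$ and $2nZQ$. Each has at least $n$ points with probability $1-o(1)$, so a lower bound for this experiment suffices. The sites are now independent, and each yields four counts, one per atom and sample.

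At a heavy site, the counts are independent Poisson with mean $1$. At a light site, with $\nu=2n\lambda\le2$, their means are $(\nu,\nu,\nu,\nu)$ under the null. Under the alternative they are $(2\nu,0,0,2\nu)$ or $(0,2\nu,2\nu,0)$, with equal probability.

The two light laws agree on outcomes with total count at most one. An outcome $(r_1,\dots,r_4)$ with total $r$ has probability at most $(2\nu)^r/\prod_ir_i!$ under either light law. It has probability $e^{-4}/\prod_ir_i!$ under the heavy law. So the $\chi^2$-divergence of one site is at most
\[
\frac{(1-h)^2e^4}h\sum_{r\ge2}\frac{(16\nu^2)^r}{r!}\le\frac{C(1-h)^2\nu^4}h.
\]
Summing over the sites, the Kullback--Leibler divergence is at most
\[
Ck^2\nu^4/d\le C'c^2\,(n^2\Delta\lambda)^2n^{-1/\beta}=C'c^2.
\]
Pinsker's inequality with small $c$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
\textbf{Upper bounds.} Here $\df(\tau)\le C\log(e/\tau)$ for $\tau\le1$. Let $\|u\|^2$ be at least a large multiple of the stated rate, so that $\lambda_u\ge n^{-1/(2\theta)}$.

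If $\theta\ge\frac12$, take $\tau=C_0/n$. The first branch of \eqref{eq:c1} holds, and $\lambda_u/\tau\ge1/C_0$ gives \eqref{eq:c2}. If $\theta<\frac12$, take $\tau=n^{-1/(2\theta)}\le\lambda_u$. Then $n\|u\|^2$ is a large multiple of $\df(\tau)$, which gives \eqref{eq:c2} and the second branch of \eqref{eq:c1}.

\textbf{Lower bounds.} For any $\theta$, let $k$ be the largest power of two not exceeding $(\log n)/(4\theta\beta)$. Apply Lemma \ref{lem:pan} with $\tau=e^{-\beta k}$ and $\Delta=c\sqrt k/n$. The decay condition holds, $\Delta\tau^{-2\theta}\le\Delta\sqrt n\to0$, and the pair is $2c$-hidden.

For $\theta<\frac12$, apply Proposition \ref{prop:forest} with
\[
d=\Big\lfloor\frac{\log n}{2\beta}\Big\rfloor,\qquad p=\frac{cd}N,\qquad\tau=\frac cN,\qquad\rho=\frac1d,\qquad\Delta=\frac p2\asymp\frac{\log n}n.
\]
Then $\tau\le e^{-2\beta d}$, so the decay condition holds. Also $\Delta(\rho\tau)^{-2\theta}\to0$, because $2\theta<1$. The pair is $(8c^2+Cd^{-1/2})$-hidden, which suffices for small $c$ and large $n$.
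\end{proof}

\section{Helper Lemmas}

\begin{lemma}[Centering]\label{lem:center}
For $R$-almost every $x$ and all $\sigma>0$,
\[
\ip{\psi(x)}{(\Sigma+\sigma)^{-1}\psi(x)}\le1+\sum_i\frac{\lambda_i}{\lambda_i+\sigma}\phi_i(x)^2.
\]
In particular, $\tr[\Sigma(\Sigma+\sigma)^{-1}]\le\df(\sigma)$.
\end{lemma}

\begin{proof}
Almost everywhere, $\varphi(x)-\E_R\varphi=\sum_i\sqrt{\lambda_i}\,\phi_i(x)a_i$. For $v=(c,f)$, put $\bar c=c+\ip f{\E_R\varphi}$ and $f_i=\ip f{a_i}$. Then
\[
\ip v{\psi(x)}=\bar c+\sum_if_i\sqrt{\lambda_i}\,\phi_i(x),\qquad\ip v{(\Sigma+\sigma)v}\ge\bar c^2+\sum_i(\lambda_i+\sigma)f_i^2.
\]
Cauchy--Schwarz and a supremum over $v$ give the first claim. Integrating over $x$ gives the second.
\end{proof}

\begin{lemma}[Bonami's Inequality, {\cite[Theorem 9.21]{od}}]\label{lem:bonami}
If $F$ is a polynomial of degree at most two in independent uniform signs and $k\ge2$, then $(\E|F|^k)^{1/k}\le(k-1)(\E F^2)^{1/2}$.
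\end{lemma}

\end{document}
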